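\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TIP}{\ensuremath{\texttt{TIP}^{\star}}}
\newcommand{\Ext}{\mathrm{Extend}}
\newcommand{\bigO}[1]{\ensuremath{\mathcal{O}\bigl(#1\bigr)}}

\title{Optimal Investment in Public Transportation,\\ One Agent at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the transit investment problem, a planner discounts at most $\beta$ edges of an undirected $m$-vertex graph with nonnegative weights, so as to minimize the total or the maximum travel cost of $k$ agents.
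Bullinger, Elkind, and K\"ock proved that this problem is in XP with respect to $k$.
Their proof selects the agents' shortest paths consistently and then decomposes the union of these paths.
We give a short induction that needs neither step: it serves one agent, keeps the edges bought for her, and continues with the others.
The resulting algorithm runs in time \bigO{k^2m^{k^2-k+2}(\beta+1)^{k^2+1}} for both objectives, which for $k\ge2$ improves on their bound of \bigO{(2k)^{4k^2+4}m^{k^2}\beta^{3k^2}}.
\end{abstract}

\section{Introduction}

A city that can afford to speed up only a few of its connections has to decide whose journeys to improve.
A utilitarian planner looks at the total travel time, and an egalitarian planner at the longest journey.
Both face the same difficulty: passengers change their routes in response to an investment, and one improved connection may serve many of them.

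\citet{BEK26} formalize this task as the \emph{transit investment problem}.
Each of $k$ agents takes a shortest path between two vertices of an undirected weighted graph with $m$ vertices, and the planner may multiply the weights of up to $\beta$ edges by a factor $\alpha\in[0,1)$.
Their central algorithmic result (Theorem~4.7 in their paper) is that, for $k\ge2$, both objectives can be optimized in time
\begin{equation}\label{eq:old}
\bigO{(2k)^{4k^2+4}\,m^{k^2}\beta^{3k^2}}.
\end{equation}
The case $k=1$ is covered by a separate theorem; see Remark~\ref{rem:one}.

Their proof describes all routes of an optimal solution at once.
It perturbs the weights to make shortest paths unique, and invokes a lemma by which two such paths meet in at most one piece.
It then cuts the routes at their junctions and shows that the resulting segments are pairwise edge-disjoint.
The algorithm guesses the network formed by these segments, together with a division of the budget among them.

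We prove the same theorem by cutting only one route at a time.
Every other agent marks the first and the last vertex at which she touches this route.
Between consecutive marks, we replace the discounted edges by the best choice for a single traveler with the same budget.
Nobody is worse off, and the owner of the route needs no further investment.
We can therefore keep the new edges, forget this agent, and apply induction.

The argument works with arbitrary shortest paths, so ties and zero weights need no attention.
An induction step never asks how the remaining routes meet one another, or what they do between their two marks.
The proof is self-contained apart from Dijkstra's algorithm, and it yields the bound \bigO{k^2m^{k^2-k+2}(\beta+1)^{k^2+1}}, which implies~\eqref{eq:old} for $k\ge2$.

\section{Related Work}

Besides the theorem above, \citet{BEK26} obtain a two-agent algorithm that is faster than ours, an FPT algorithm for agents with a common terminal, W[1]-hardness with respect to $k$, and inapproximability results.
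We do not revisit these.
In their discussion of two agents, they use the familiar observation that one shortest path can follow another between their first and last common vertices.
This observation is also our starting point.
They generalize it to \emph{consistent} path systems, in which any two paths share at most one contiguous piece, a standard tool in the study of distance preservers \citep{CE06,Bod19}.
Our contribution is an induction in which the two-path observation suffices.

Closest in technique to their proof is earlier work of \citet{BDZ18} on shallow-light Steiner networks, where one seeks a cheapest subgraph connecting given pairs within a length bound.
They give polynomial-time algorithms for a constant number of pairs when either the lengths or the costs are unit.
Their proof also proceeds through perturbation, consistency, and the disjointness of all segments, and their algorithm guesses a graph on the junctions.
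From these two papers we take the idea of guessing endpoints and budgets for single-pair subproblems.
Like Babay et al., we evaluate each candidate solution directly by shortest-path computations.
Treating terminal pairs one after another is common in branching algorithms; see \citet{BCJ26} for a recent example concerning spanners.

Finally, our single-agent subroutine is not new.
It is the layered-graph construction used by \citet[Section~2]{FGGM15} for shortest paths under budgeted edge insertions.
The routing pairs of \citet{BEK26} correspond to the vertices of this graph.

\section{Preliminaries}

Let $[j]:=\{1,\dots,j\}$ and $[j]_0:=\{0,\dots,j\}$.
An instance consists of a connected, simple, undirected graph $G=(V,E,w)$ with $m$ vertices, $\ell$ edges, and nonnegative rational weights, \emph{agents} $a_i=(s_i,t_i)\in V^2$ for $i\in[k]$, a \emph{discount factor} $\alpha\in[0,1)$, and a positive integer \emph{budget} $\beta$.
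Agents and terminals may coincide.
A path has no repeated vertices and may consist of a single vertex.
We write $E(P)$ for the edge set of a path $P$, and $P[x,y]$ for its subpath between $x$ and $y$.

For $S\subseteq E$, let $w_S(e):=\alpha w(e)$ if $e\in S$ and $w_S(e):=w(e)$ otherwise.
Let $w_S(P)$ be the total weight of a path $P$ under $w_S$, let $\delta_S(u,v)$ be the corresponding distance between $u$ and $v$, and put $\delta_S(a_i):=\delta_S(s_i,t_i)$.
The \emph{utilitarian} cost of $S$ is $\sum_{i\in[k]}\delta_S(a_i)$, and its \emph{egalitarian} cost is $\max_{i\in[k]}\delta_S(a_i)$.
We let $c^\star(S)$ stand for either one.
The set $S$ is \emph{feasible} if $|S|\le\beta$, and $k$-\TIP{} asks for a feasible set that minimizes $c^\star$.
Arithmetic operations count as single steps, as they do in~\eqref{eq:old}.

Letting the agents choose their favorite edges in turn does not solve the problem, but a small example suggests how to repair this idea.

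\begin{example}\label{ex:waypoints}
Let $k=2$, $\alpha=0$, and $\beta=1$.
For $i\in[2]$, take an edge $\{s_i,t_i\}$ of weight~$5$ and edges $\{s_i,x\}$ and $\{y,t_i\}$ of weight~$1$.
Add an edge $\{x,y\}$ of weight~$10$.
Whoever chooses first discounts her own direct edge and leaves the other agent with cost~$4$.
Discounting $\{x,y\}$ instead gives both agents cost~$2$.
The first agent does choose this edge if we tell her to travel via $x$ and $y$ and to spend the budget between these two vertices.\hfill$\lhd$
\end{example}

We will repeatedly use that additional discounts harm nobody.

\begin{observation}\label{obs:mono}
If $S\subseteq T\subseteq E$, then $w_T\le w_S$, and hence $\delta_T(u,v)\le\delta_S(u,v)$ for all $u,v\in V$.
\end{observation}

\section{Results}

We first recall how to invest optimally for one traveler, allowing for edges that have already been discounted.
We then show that a suitable sequence of $k^2$ such investments is optimal for $k$ agents.

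\subsection{Single-Agent Case}

\begin{lemma}\label{lem:one}
Given $S\subseteq E$, vertices $u,v\in V$, and an integer $b\ge0$, a set $B\subseteq E$ that minimizes $\delta_{S\cup B}(u,v)$ subject to $|B|\le b$ can be computed in time \bigO{(b+1)(\ell+m\log m)}.
\end{lemma}

\begin{proof}
Form a directed graph with layers $V\times\{r\}$ for $r\in[b]_0$.
For each edge $e=\{x,y\}$, taken in both directions, and each $r\in[b]_0$, add an arc $(x,r)\to(y,r)$ of weight $w_S(e)$ and, if $r<b$, a \emph{climbing} arc $(x,r)\to(y,r+1)$ of weight $\alpha w(e)$.
Take a shortest path from $(u,0)$ to $\{v\}\times[b]_0$.
Let $L$ be its weight, and let $B$ consist of the at most $b$ edges along which it climbs.

This path projects to a $u$-$v$-walk in $G$ of $w_{S\cup B}$-weight at most $L$, so $\delta_{S\cup B}(u,v)\le L$.
Conversely, if $|B'|\le b$, then a shortest $u$-$v$-path under $w_{S\cup B'}$ lifts to a path of the same weight that climbs exactly along its edges in $B'$.
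Thus $L\le\delta_{S\cup B'}(u,v)$, and $B$ is optimal.

No arc descends, so we can process the layers in order.
Each takes one run of Dijkstra's algorithm, with initial labels supplied by the preceding layer, in time \bigO{\ell+m\log m} \citep{FT87}.
\end{proof}

Fix any deterministic implementation of this procedure, and write $\Ext(S,u,v,b):=S\cup B$.

\subsection{Fixed Number of Agents}

Following Example~\ref{ex:waypoints}, we give each agent waypoints and a budget for each leg of her trip.
Agent $a_j$ gets two intermediate waypoints for each of $a_1,\dots,a_{j-1}$.
Formally, an \emph{itinerary} for $a_j$ consists of vertices
\[
s_j=v_0,\ v_1,\ \dots,\ v_{2j-2},\ v_{2j-1}=t_j,
\]
not necessarily distinct, and nonnegative integers $b_1,\dots,b_{2j-1}$.
To \emph{execute} it on a set $S$, we perform
\[
S\gets\Ext(S,v_{h-1},v_h,b_h)\qquad\text{for }h=1,\dots,2j-1.
\]
A \emph{$j$-plan} is a list of itineraries for $a_j,a_{j-1},\dots,a_1$, which are executed in this order.
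The \emph{budget} of an itinerary or a plan is the sum of all its numbers $b_h$.
An execution never removes an edge, and the number of edges it adds is at most the budget.
Algorithm~\ref{alg:plans} tries all plans.

\begin{algorithm}[ht]
\caption{Enumeration of plans for $k$-\TIP}\label{alg:plans}
\DontPrintSemicolon
\ForEach{$k$-plan of budget at most $\beta$}{
Execute the plan on $\emptyset$ to obtain a candidate $S$, and compute $c^\star(S)$\;
}
\Return a candidate of minimum cost\;
\end{algorithm}

The next lemma shows that some plan is as good as any given solution, for all agents simultaneously.
In its statement, $S$ stands for the edges already bought, and $F$ for a way of spending the remaining budget.

\begin{lemma}\label{lem:plan}
For all $j\in[k]_0$ and $S,F\subseteq E$, there is a $j$-plan of budget at most $|F|$ whose execution on $S$ yields a set $S^*$ with
\[
\delta_{S^*}(a_i)\le\delta_{S\cup F}(a_i)\qquad\text{for all }i\in[j].
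\]
\end{lemma}

\begin{proof}
We use induction on $j$.
For $j=0$, take the empty plan.
Let $j\ge1$ and $U:=S\cup F$.
For each $i\in[j]$, choose any shortest $s_i$-$t_i$-path $P_i$ under $w_U$, and put $P:=P_j$.

For each $i<j$ such that $P_i$ meets $P$, let $x_i$ and $y_i$ be the first and the last vertex of $P_i$ that lie on $P$.
List these at most $2j-2$ vertices in their order along $P$ as $v_1,\dots,v_{2j-2}$, padding with copies of $t_j$ if necessary.
With $v_0:=s_j$ and $v_{2j-1}:=t_j$, they cut $P$ into consecutive legs $Q_h:=P[v_{h-1},v_h]$.
Set $b_h:=|F\cap E(Q_h)|$.
This defines an itinerary for $a_j$ of budget $|F\cap E(P)|$.
Let $T$ be the result of executing it on $S$, and let $F':=F\setminus E(P)$.

In step $h$ of this execution, the current set contains $S$, and one option is to add $F\cap E(Q_h)$.
That would leave every edge of $U$ on $Q_h$ discounted.
As $\Ext$ takes a best option and later steps only add edges, $\delta_T(v_{h-1},v_h)\le w_U(Q_h)$.
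We sum over consecutive legs and use that subpaths of $P$ are shortest paths.
Since distances are symmetric, this gives
\begin{equation}\label{eq:marks}
\delta_T(x,y)\le w_U(P[x,y])=\delta_U(x,y)\qquad\text{for all }x,y\in\{v_0,\dots,v_{2j-1}\}.
\end{equation}

Next, we claim that
\begin{equation}\label{eq:others}
\delta_{T\cup F'}(a_i)\le\delta_U(a_i)\qquad\text{for all }i<j.
\end{equation}
Every edge of $U$ outside $P$ belongs to $T\cup F'$, which proves the claim if $P_i$ does not meet $P$.
Otherwise, $P_i[s_i,x_i]$ and $P_i[y_i,t_i]$ contain no edge of $P$, and~\eqref{eq:marks} applies to $x_i$ and $y_i$.
Hence
\[
\delta_{T\cup F'}(a_i)\le w_U(P_i[s_i,x_i])+\delta_U(x_i,y_i)+w_U(P_i[y_i,t_i])\le w_U(P_i)=\delta_U(a_i).
\]

Finally, apply the induction hypothesis to $T$ and $F'$, and append the resulting $(j-1)$-plan to our itinerary.
The total budget is at most $|F\cap E(P)|+|F'|=|F|$.
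By~\eqref{eq:others}, the final set $S^*$ satisfies $\delta_{S^*}(a_i)\le\delta_{T\cup F'}(a_i)\le\delta_U(a_i)$ for $i<j$.
Since $T\subseteq S^*$, inequality~\eqref{eq:marks} also gives $\delta_{S^*}(a_j)\le\delta_T(a_j)\le\delta_U(a_j)$.
\end{proof}

It remains to count the plans.

\begin{theorem}\label{thm:main}
For every $k\ge1$ and both objectives, Algorithm~\ref{alg:plans} solves $k$-\TIP{} in time
\[
\bigO{k^2\,m^{k^2-k+2}\,(\beta+1)^{k^2+1}}.
\]
For $k\ge2$, this is within \bigO{(2k)^{4k^2+4}m^{k^2}\beta^{3k^2}}.
\end{theorem}

\begin{proof}
Every candidate is feasible.
By Lemma~\ref{lem:plan}, applied with $j=k$, $S=\emptyset$, and an optimal solution $F$, some candidate is at least as good as $F$ for every agent.
Thus the output is optimal.

A $k$-plan is specified by $\sum_{j=1}^k(2j-2)=k^2-k$ vertices and $\sum_{j=1}^k(2j-1)=k^2$ numbers.
It therefore suffices to go through $V^{k^2-k}\times[\beta]_0^{k^2}$, skipping the plans whose budget exceeds $\beta$.
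Executing and evaluating a plan takes $k^2$ calls of $\Ext$ and $k$ shortest-path computations, and so time \bigO{k^2(\beta+1)m^2}.
This proves the first bound.
For the second, note that $k^2-k+2\le k^2$ when $k\ge2$, and that $k^2(\beta+1)^{k^2+1}\le(2k\beta)^{k^2+1}$.
\end{proof}

\begin{remark}\label{rem:one}
For $k=1$, the single call $\Ext(\emptyset,s_1,t_1,\beta)$ solves the problem in time \bigO{\beta m\log m+\beta\ell}, which is the bound in Theorem~4.2 of \citet{BEK26}.
The condition $k\ge2$ in~\eqref{eq:old} is implicit in their paper, where a preprocessing time of \bigO{\beta m^3} is absorbed into that bound.
It cannot be dropped.
For $k=\beta=1$, the bound would read \bigO{m}, yet the problem includes finding the smallest of $\Theta(m^2)$ positive numbers: place them on the edges of a complete bipartite graph, join $s_1$ to one side and $t_1$ to the other by edges of weight~$0$, and let $\alpha=1/2$.
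\end{remark}

\section{Conclusion}

We have shown that an optimal investment for $k$ agents can be assembled from $k^2$ successive single-traveler investments, none of which is ever revised.
Table~\ref{tab:comparison} compares our argument with the original one.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\caption{The two proofs that $k$-\TIP{} is in XP. Running times are for $k\ge2$.}\label{tab:comparison}
\begin{tabular}{|l|p{5.6cm}|p{5.2cm}|}
\hline
\textbf{Step} & \textbf{\citet{BEK26}} & \textbf{This paper}\\
\hline
Shortest paths & made unique by perturbation, and therefore consistent & arbitrary\\
\hline
Decomposition & union of all $k$ routes & one route per induction step\\
\hline
Budget & segments of all routes are shown to be edge-disjoint & $|F|=|F\cap E(P)|+|F\setminus E(P)|$\\
\hline
Evaluation & cost estimates, shown to bound the true costs & true costs\\
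\hline
Running time & \bigO{(2k)^{4k^2+4}m^{k^2}\beta^{3k^2}} & \bigO{k^2m^{k^2-k+2}(\beta+1)^{k^2+1}}\\
\hline
\end{tabular}
\end{table}

Because Lemma~\ref{lem:plan} compares solutions agent by agent, the same list of candidates contains an optimum for every objective that is nondecreasing in each agent's travel cost.

Our argument leaves two questions.
The first is whether the exponent of $m$ can be made linear in $k$.
The second concerns directed travel.
Inequality~\eqref{eq:marks} relies on symmetry, since another agent may pass her two marks in the order opposite to $P$, so the proof does not cover general directed networks.

\end{document}
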